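\documentclass[11pt,twoside]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\QM}{\tilde{Q}^{QM}_n}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Proving the validity of quantile matching by rounding a rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile matching builds a predictive distribution function from conformal quantiles on a grid of spacing $1/K$. Tudor, Kurowicka, Negyesi and Zoller recently proved that, with $N\ge K$ calibration points, its marginal probability integral transform (PIT) is within $1/K+1/(N+1)$ of $\mathrm{Unif}[0,1]$ in Kolmogorov distance. We give a short, self-contained proof. The quantile-matched distribution is the normalized conformal rank rounded up to the grid, and the rank of the test point is uniform, so the theorem follows from one chain of inequalities. No coverage theorem and no case analysis over quantile levels is needed. Under the same assumptions, the argument improves the bound to $1/K$, which is attained for infinitely many $N$ whenever $K\ge2$.
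\end{abstract}

\section{Introduction}

A probabilistic forecast describes a future outcome by a whole distribution. A basic requirement is calibration: the probability integral transform (PIT), that is, the forecast distribution function evaluated at the outcome, should be close to uniform \citep{gneiting}.

Conformal prediction \citep{vovk} obtains guarantees of this kind from exchangeability, and its split version needs only one fitted model \citep{lei}. Conformal predictive distributions \citep{lspm,splitcpd} have an exactly uniform marginal PIT, at the price of being randomized and leaving some mass at infinity. As a step towards predictive densities, \citet{tudor} proposed \emph{quantile matching}, which assembles a non-randomized, proper distribution function from the one-sided conformal quantiles at the levels $i/K$. Their central result, Theorem~6 of that paper, states that with $N$ calibration points the quantile-matched distribution $\QM$ satisfies
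\begin{equation}\label{eq:original}
\sup_{u\in(0,1)}\Bigl|\prob\bigl(\QM(Y_{n+1})\le u\bigr)-u\Bigr|\le\frac1K+\frac1{N+1},
\end{equation}
and that the construction is an asymptotic predictive system as $K,N\to\infty$.

Their proof, the only one we know of, starts from the coverage of each conformal quantile and then fills in the levels off the grid. We instead evaluate $\QM$ before taking any probability, and find that it is a rounded rank. This has three consequences.
\begin{itemize}
\item The full theorem is obtained in a few lines, without appeal to any earlier result (Lemma~\ref{lem:rank} and Theorem~\ref{thm:main}).
\item The two errors in \eqref{eq:original} are seen to have opposite signs, so that their sum can be replaced by their maximum $1/K$. Both one-sided bounds are sharp (Remark~\ref{rem:sharp}).
\item The same proof covers grids chosen from the data (Remark~\ref{rem:grid}), as well as crisp and tail-corrected conformal predictive distributions (Corollary~\ref{cor:cpd}).
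\end{itemize}

Section~\ref{sec:ranks} fixes the setting and proves the one probabilistic fact that is needed. Section~\ref{sec:qm} compares the argument with earlier ones, proves the theorem and records its by-products.

\section{Empirical quantiles and ranks}\label{sec:ranks}

We work in the setting of \citet{tudor}. The observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n+1$, take values in $\R^p\times\R$. A point predictor $\hat y$ is fitted, measurably, on $Z_1,\dots,Z_m$. The next $N:=n-m\ge1$ observations form the calibration set, and $Z_{n+1}$ is the test point. The \emph{conformity scores} and the \emph{conformal atoms} are
\[
E_j:=Y_{m+j}-\hat y(X_{m+j})\quad(1\le j\le N+1),\qquad
C_j:=\hat y(X_{n+1})+E_j\quad(1\le j\le N).
\]
We write $C_{(1)}$ and $C_{(N)}$ for the smallest and the largest atom.

\begin{assumption}\label{ass}
The observations $Z_1,\dots,Z_{n+1}$ are exchangeable, and the conformity scores are almost surely distinct.
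\end{assumption}

These are the standing assumptions of \citet[Section~6]{tudor}. Ties do have to be excluded: if all scores coincide, the quantile-matched PIT is identically $1$, and \eqref{eq:original} fails for $K\ge2$.

\begin{definition}[Normalized rank and conformal quantiles]\label{def:rank}
For $y\in\R$ and $\alpha\in[0,1]$, put
\[
G(y):=\frac{|\{j\le N: C_j\le y\}|}{N+1},\qquad
y^{\alpha}:=\inf\{y\in\R: G(y)\ge\alpha\}.
\]
\end{definition}

The empirical distribution function of the atoms is $(1+1/N)G$. Thus $y^\alpha$ is their empirical quantile at level $\alpha(1+1/N)$, which is how \citet{tudor} define the conformal quantile. Their conventions $y^0=-\infty$ and $y^1=+\infty$ are included.

The next lemma is the classical uniformity of ranks on which all conformal methods rest; see \citet{vovk} or \citet[Section~2.4]{kuchibhotla}. We include the standard proof.

\begin{lemma}\label{lem:rank}
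Under Assumption~\ref{ass}, $G(Y_{n+1})$ is uniform on $\{0,\frac1{N+1},\dots,\frac N{N+1}\}$. In particular, $\prob(G(Y_{n+1})\le t)$ is at least $t$ for every $t\le1$, and at most $t+\frac1{N+1}$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Let $R_j:=|\{k\ne j:E_k\le E_j\}|$ for $1\le j\le N+1$. Since $C_k\le Y_{n+1}$ means $E_k\le E_{N+1}$, we have $G(Y_{n+1})=R_{N+1}/(N+1)$. Swapping $Z_{m+j}$ and $Z_{n+1}$ changes neither $\hat y$ nor the law of the data, so all the $R_j$ have the same distribution. For each $r\in\{0,\dots,N\}$, almost surely exactly one of them equals $r$, whence $\prob(R_{N+1}=r)=1/(N+1)$. For $0\le t<1$ this gives $\prob(G(Y_{n+1})\le t)=(\lfloor(N+1)t\rfloor+1)/(N+1)$, and for other $t$ the bounds are trivial.
\end{proof}

\section{Quantile matching: validity by rounding}\label{sec:qm}

The argument below is closest to three earlier ones. \citet{tudor} derive \eqref{eq:original} from a two-sided coverage bound at a fixed level (their Proposition~1, which rests on their Theorem~1 and on a quantile lemma from \citealp{romano}). They then treat separately the values of $u$ on the grid, between two grid levels, and below the first level. \citet[Theorem~1]{dheur} identify one-sided conformal prediction, run at all levels, with a single recalibration map; Definition~\ref{def:rank} takes the same point of view. Finally, the principle that a forecast close to the normalized rank is nearly calibrated appears in \citet[Theorem~1]{marx}. For i.i.d.\ data with absolutely continuous scores, they show that a non-decreasing map sending the $i$th smallest calibration score to within $\lambda/(N+1)$ of $i/(N+1)$, for every $i$, has PIT error at most $(1+\lambda)/(N+1)$.

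What we add is the observation that quantile matching is a \emph{one-sided} rounding of the rank, expressed by \eqref{eq:sandwich} below. Once this is known, the theorem of \citet{marx} with $\lambda=(N+1)/K$ would give \eqref{eq:original} under their stronger assumptions. Concluding directly takes one line, needs only Assumption~\ref{ass}, and gives a better constant.

We first recall the two definitions of \citet[Section~6]{tudor} that enter the statement.

\begin{definition}[Asymptotic predictive system]\label{def:aps}
Consider a rule that assigns a function $Q_n:\R\to[0,1]$ to each input $(z_1,\dots,z_n,x_{n+1})$. It is an \emph{asymptotic predictive system} if
\begin{enumerate}
\item for every input, $Q_n$ is a distribution function: it is non-decreasing and right-continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$;
\item under Assumption~\ref{ass}, $Q_n(Y_{n+1})$ converges in distribution to $\mathrm{Unif}[0,1]$ as $n\to\infty$.
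\end{enumerate}
\end{definition}

\begin{definition}[Quantile matching]\label{def:qm}
For an integer $1\le K\le N$, let $\alpha_i:=i/K$, $i=0,\dots,K$. The \emph{quantile-matched distribution} is
\[
\QM(y):=\begin{cases}
\min\{\alpha_i: y<y^{\alpha_i}\}&\text{if }y\ge C_{(1)},\\[2pt]
0&\text{if }y<C_{(1)}.
\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:main}
For every input, $\QM$ is a distribution function. Under Assumption~\ref{ass},
\begin{equation}\label{eq:main}
u-\frac1K\;\le\;\prob\bigl(\QM(Y_{n+1})\le u\bigr)\;\le\;u+\frac1{N+1}
\qquad\text{for all }u\in[0,1].
\end{equation}
In particular, \eqref{eq:original} holds, even with $1/K$ as its right-hand side, and quantile matching is an asymptotic predictive system if $K,N\to\infty$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Since $G$ is non-decreasing and right-continuous, $y<y^\alpha$ is equivalent to $G(y)<\alpha$. Also, $y<C_{(1)}$ is equivalent to $G(y)=0$. Definition~\ref{def:qm} therefore says that \emph{$\QM(y)$ is the first multiple of $1/K$ strictly above $G(y)$, except that it is $0$ when $G(y)=0$}. Hence
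\begin{equation}\label{eq:sandwich}
G\;\le\;\QM\;\le\;G+\frac1K.
\end{equation}
Writing $Y=Y_{n+1}$, we obtain from \eqref{eq:sandwich} and Lemma~\ref{lem:rank} that
\begin{equation}\label{eq:chain}
u-\tfrac1K\le\prob\bigl(G(Y)\le u-\tfrac1K\bigr)\le\prob\bigl(\QM(Y)\le u\bigr)\le\prob\bigl(G(Y)\le u\bigr)\le u+\tfrac1{N+1}.
\end{equation}
This is \eqref{eq:main}. As $K\le N$, the deviation from $u$ is at most $1/K$, which tends to $0$ as $K\to\infty$.

Finally, $\QM$ is a non-decreasing function of $G$, so, like $G$, it is a non-decreasing, right-continuous step function. It equals $0$ for $y<C_{(1)}$, and it equals $1$ for $y\ge C_{(N)}$, where $G(y)=1-\frac1{N+1}\ge1-\frac1K$.
\end{proof}

This completes the proof of Theorem~6 of \citet{tudor}. The rest of the section consists of by-products.

\begin{remark}[Sharpness]\label{rem:sharp}
The upper bound in \eqref{eq:main} is an equality at $u=0$. For the lower bound, suppose that $K\ge2$ divides $N+1$. If $1/K\le u<2/K$, then $\QM(Y_{n+1})\le u$ exactly when $G(Y_{n+1})<1/K$, an event of probability $1/K$ by Lemma~\ref{lem:rank}. Letting $u\uparrow2/K$ shows that the supremum in \eqref{eq:original} equals $1/K$.
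\end{remark}

\begin{remark}[Grids chosen from the data]\label{rem:grid}
Let $0=\alpha_0<\dots<\alpha_K=1$ be any grid, depending measurably on $(Z_1,\dots,Z_n,X_{n+1})$, whose gaps are at most a constant $\delta$. Rounding up to it gives $G\le\QM\le G+\delta$ for every input, so \eqref{eq:chain} holds with $\delta$ in place of $1/K$. The output is a distribution function provided that $\alpha_{K-1}\le N/(N+1)$. The levels may thus be selected after inspecting the calibration scores, although the coverage bound for a fixed level no longer applies to them.
\end{remark}

\subsection*{Crisp and tail-corrected distributions}

Let $r:=(N+1)G(y)$ be the number of atoms at or below $y$. The \emph{crisp} conformal predictive distribution \citep[Section~5]{splitcpd} takes the value $r/N$ at $y$. For $N\ge2$, distinct atoms, and $y$ not an atom, the \emph{tail-corrected} distribution \citep[Section~5]{tudor} takes the value $0$ if $r=0$, the value $1$ if $r=N$, and the value $(r+\tau)/(N+1)$ otherwise. Here $\tau\in[0,1]$ is the randomization variable.

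\begin{corollary}\label{cor:cpd}
Let Assumption~\ref{ass} hold, and let $Q_n$ be the crisp or the tail-corrected distribution. If $\varepsilon\ge0$ and $T$ is a random variable with $|T-Q_n(Y_{n+1})|\le\varepsilon$ almost surely, then
\[
\sup_{u\in[0,1]}\bigl|\prob(T\le u)-u\bigr|\le\varepsilon+\frac1{N+1}.
\]
\end{corollary}

\begin{proof}
Each of the values listed above lies between $r/(N+1)$ and $(r+1)/(N+1)$, and $Y=Y_{n+1}$ is almost surely not an atom. With $\eta:=\varepsilon+1/(N+1)$, we thus have $G(Y)-\varepsilon\le T\le G(Y)+\eta$ almost surely. By Lemma~\ref{lem:rank},
\[
u-\eta\le\prob\bigl(G(Y)\le u-\eta\bigr)\le\prob(T\le u)\le\prob\bigl(G(Y)\le u+\varepsilon\bigr)\le u+\eta.\qedhere
\]
\end{proof}

For the crisp distribution and $\varepsilon=0$, this removes the term $1/N$ from Corollary~2 of \citet{tudor}; a bound of the same order for i.i.d.\ data is contained in \citet{marx}. For the tail-corrected distribution built from the residual score, it recovers the bounds in Theorems~4 and~5 of \citet{tudor} without a total variation computation.

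\end{document}
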